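# The relative coverage error of switched Z-estimators, down to exponentially small levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched Z-estimators (SwiZs) produce confidence limits by solving a simulated estimating equation for the parameter that generates the data. We consider regular models of fixed dimension, with independent observations, compact parameter sets and an estimating function that has exponential moments. The data may be discrete, the simulator and the estimating function discontinuous, and the auxiliary estimator inconsistent. We prove that the percentile limit of nominal error $\alpha$ for a smooth scalar parameter misses with probability $\alpha\{1+O(\sqrt{\log(1/\alpha)/n})\}$, uniformly over $e^{-cn}\le\alpha\le1/2$. This order is attained. The relative error thus vanishes whenever $\log(1/\alpha)=o(n)$, a range in which the percentile bootstrap and every fixed iterate of the basic bootstrap can fail. For small $\alpha$, the limit is also nearly the best valid one among Lipschitz functions of the auxiliary estimator.

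## 1 Introduction

The parametric bootstrap asks how an estimator behaves when the parameter equals its estimate. A confidence limit is a statement about another parameter value, the one that lies at the limit. The smaller the error probability $\alpha$, the farther apart these two values are, and the more the bootstrap has to extrapolate. Small values of $\alpha$ are common: they arise as soon as many intervals must hold together. An absolute coverage error of order $1/n$ then says little. What matters is the ratio of the true error probability to $\alpha$.

The SwiZs of Guerrier, Karemera, Orso and Victoria-Feser [10], later studied as the implicit bootstrap [15], proceeds the other way round. One computes a convenient auxiliary estimator, draws a seed, and finds the parameter at which the data simulated from this seed would have given the same estimate. Percentiles of these solutions serve as confidence limits. The method is related to indirect inference ([8, 9]), to approximate Bayesian computation ([7, 14]) and to generalized fiducial inference ([11]). It needs no likelihood, no standard error and no consistent estimator.

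The aim of [10] was to show that these limits are accurate in finite sample. Exact coverage is argued there under conditions that exclude discrete data and non-smooth estimating functions, and these cases are left open. The general results of [15] are asymptotic, with $\alpha$ fixed. Exactness cannot be the rule, since one curved coordinate destroys it even in a Gaussian location model (Example 15). We show that what holds instead is

$$
\left|\frac{\Pr(\text{the limit of nominal error }\alpha\text{ misses})}{\alpha}-1\right|\le C\sqrt{\frac{\log(1/\alpha)}{n}},\qquad e^{-cn}\le\alpha\le\tfrac12 .
$$

The conditions are given in Section 2. They are independence, fixed dimension, compact parameter sets, identification, exponential moments, Lipschitz continuity in mean, and smoothness of the target and of the *law* of the estimating function.

The reason for this inequality is a symmetry, established in Section 3. The law of the auxiliary estimator and the SwiZs distribution have saddlepoint approximations with one and the same exponent. Such approximations are classical for smooth M-estimators under density conditions ([5, 19, 1]). Tests built on the exponent were proposed in [17], and for indirect inference in [3]. They can have a smaller relative error than ours, but they need that smoothness and a cumulant generating function, which the SwiZs never computes. For a non-smooth estimator, the closest result we know is that of Portnoy [16] on regression quantiles, which reaches $O(\sqrt{\log n})$ standard deviations. We need $c\sqrt n$ standard deviations, for equations that may have no exact root and need not come from a convex criterion.

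Section 4 contains the coverage inequality and a converse: for small $\alpha$, no valid limit that is a Lipschitz function of the auxiliary estimator is appreciably better. Section 5 draws the asymptotic consequences. For comparison, the nonparametric calibration of a studentized mean is shown in [4] to be accurate for $\log(1/\alpha)=o(n^{1/3})$ with the normal law and, for bounded data, for $o(n^{1/2})$ with the bootstrap; see also [18]. In our parametric setting the SwiZs reaches $o(n)$, and we show that knowing the model does not give this range to the usual bootstrap limits. Section 6 gathers examples. Proofs of the general results are in the appendices.

## 2 Setup

The observations are $x_i=g_i(\theta_0,u_{0i})$, $i=1,\dots,n$, with $\theta_0\in\Theta\subset\mathbb R^p$. The seed $u_0$ is a copy of $u=(u_1,\dots,u_n)$, whose components are independent with known laws. The index $i$ allows for fixed covariates. Given estimating functions $\psi_i(x,\pi)\in\mathbb R^p$, $\pi\in\Pi\subset\mathbb R^p$, put

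$$
f_i(\theta,\pi)=\psi_i(g_i(\theta,u_i),\pi),\qquad \Psi_n(\theta,u,\pi)=\frac1n\sum_{i=1}^nf_i(\theta,\pi),
$$

$$
m(\theta,\pi)=\mathbb E\Psi_n,\qquad K(\theta,\pi,t)=\frac1n\log\mathbb E\,e^{nt\cdot\Psi_n}.
$$

The parameter of interest is a real function $\tau(\theta)$. A constant $\Lambda\ge1$ is fixed throughout. All functions, suprema and selections are assumed measurable.

**Definition 1 (SwiZs).** An *approximate zero* of a function $G$ is a point at which $|G|\le\inf|G|+\Lambda/n$. The auxiliary estimator $\hat\pi$ is an approximate zero of $\pi\mapsto\Psi_n(\theta_0,u_0,\pi)$, selected from the data. Its law when the true parameter is $\theta$ is denoted by $P_\theta$. Let $\hat\theta(\pi,u)$ be an approximate zero of $\theta\mapsto\Psi_n(\theta,u,\pi)$, and let $Q_\pi$ be its law. The *SwiZs* are the draws $\hat\theta(\hat\pi,u^{(s)})$, $s=1,\dots,S$, obtained from independent new seeds. The *lower percentile limit* is $q_\alpha(\hat\pi)$, where

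$$
q_\alpha(\pi)=\inf\{y:Q_\pi(\tau\le y)\ge\alpha\}.
$$

Upper limits are obtained by changing the sign of $\tau$. The results hold for every choice of the approximate zeros.

**Assumption 2 (tails and continuity in mean).** The sets $\Theta$ and $\Pi$ are compact, with diameters at most $\Lambda$. For $\zeta\in\Theta\times\Pi$, let $H_i=\sup_\zeta|f_i(\zeta)|$ and $\omega_i(\zeta,r)=\sup_{|\zeta'-\zeta|\le r}|f_i(\zeta')-f_i(\zeta)|$. For all $i$, $\zeta$ and $r>0$,

$$
\mathbb E\,e^{H_i/\Lambda}\le\Lambda,\qquad \mathbb E\big[\omega_i(\zeta,r)e^{H_i/\Lambda}\big]\le\Lambda r .
$$

**Assumption 3 (smooth law).** There is a point $\pi_0$ with $m(\theta_0,\pi_0)=0$. The balls of radius $1/\Lambda$ around $\theta_0$ and $\pi_0$ lie in $\Theta$ and $\Pi$. On these balls and for $|t|<1/\Lambda$, the function $K$ has continuous derivatives up to order three, bounded by $\Lambda$.

**Assumption 4 (identification).** For all $\theta\in\Theta$ and $\pi\in\Pi$,

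$$
|m(\theta,\pi_0)|\ge|\theta-\theta_0|/\Lambda,\qquad |m(\theta_0,\pi)|\ge|\pi-\pi_0|/\Lambda .
$$

The eigenvalues of $V=n\operatorname{Var}\Psi_n(\theta_0,u,\pi_0)$ are at least $1/\Lambda$.

**Assumption 5 (target).** On the ball of radius $1/\Lambda$ around $\theta_0$, the function $\tau$ has continuous derivatives up to order three, bounded by $\Lambda$. Moreover $|\nabla\tau(\theta_0)|\ge1/\Lambda$.

**Remark 1.** Assumption 2 is an exponential version of a condition of Huber [13]. It allows $f_i$ to jump, provided that a jump falls in a given ball of radius $r$ with probability $O(r)$. Assumptions 3 and 4 involve the model and the $\psi_i$ only, and not the way in which the data are simulated. We assume neither a density nor Cramér's condition, and $\pi_0$ need not equal $\theta_0$.

Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive, depend only on $p$ and $\Lambda$, and may change from line to line. We write $\varphi_p$ for the standard normal density on $\mathbb R^p$, $\varphi=\varphi_1$, and $\bar\Phi$ for the normal upper tail.

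## 3 Equivalent approximations

The auxiliary estimator and the SwiZs solve the same random equation, in different arguments. The cost of making this equation hold at a given pair is

$$
I(\theta,\pi)=-\inf_tK(\theta,\pi,t),
$$

whichever argument is regarded as the unknown. By Lemma 16, $I$ is smooth when both arguments are within some distance $r_0=r_0(p,\Lambda)$ of $\theta_0$ and $\pi_0$. For $\pi$ near $\pi_0$, it vanishes at the zero $\theta(\pi)$ of $m(\cdot,\pi)$. Let $A=D_\theta m(\theta_0,\pi_0)$ and $B=D_\pi m(\theta_0,\pi_0)$.

**Definition 6 (saddlepoint measures).** On the balls of radius $r_0$ around $\theta_0$ and $\pi_0$ respectively, let

$$
\nu_\pi(d\theta)=\frac{\varphi_p(0)n^{p/2}|\det A|}{\sqrt{\det V}}e^{-nI(\theta,\pi)}d\theta,\qquad
\nu^\theta(d\pi)=\frac{\varphi_p(0)n^{p/2}|\det B|}{\sqrt{\det V}}e^{-nI(\theta,\pi)}d\pi .
$$

For $E\subset\mathbb R^p$, let $\partial_nE$ be the set of points within distance $1/n$ of the boundary of $E$.

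**Theorem 7 (switching preserves the exponent).** Suppose that Assumptions 2–4 hold and $n^{-1/2}\le\varepsilon\le c$. Put $\chi(\theta,\pi)=\varepsilon+|\theta-\theta_0|+|\pi-\pi_0|$. For every Borel set $E\subset\mathbb R^p$:

1. if $|\pi-\pi_0|\le c$, then
$$|Q_\pi(E)-\nu_\pi(E)|\le C\int_E\chi\,d\nu_\pi+C\nu_\pi(\partial_nE)+Ce^{-cn\varepsilon};$$
2. if $|\theta-\theta_0|\le c$, then
$$|P_\theta(E)-\nu^\theta(E)|\le C\int_E\chi\,d\nu^\theta+C\nu^\theta(\partial_nE)+Ce^{-cn\varepsilon}.$$

The second part says that $e^{-nI}$ acts as the likelihood of $\hat\pi$. The first says that the SwiZs distribution is the corresponding posterior under a flat prior, far into the tails. For smooth simulators, a posterior interpretation with Jacobian weights is known from [7, 14]. Here the Jacobian may be zero almost everywhere, and both laws may be discrete. This is why a boundary term is needed.

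The proof counts the roots of a smoothed equation with their signs, so that the total count is one by degree theory. Computing the law of an estimator through the intensity of roots goes back to [19]. The new difficulty is that at resolution $1/n$ the Jacobian stays random, and its mean determinant need not be close to $\det A$. The difference is a divergence, and we remove it by an integration by parts.

## 4 Frequentist inference in finite sample

**Theorem 8 (relative coverage error).** If Assumptions 2–5 hold, then for all $\alpha\in[e^{-cn},1/2]$,

$$
\left|\frac{\Pr_{\theta_0}\{\tau(\theta_0)<q_\alpha(\hat\pi)\}}{\alpha}-1\right|\le C\sqrt{\frac{\log(1/\alpha)}n}.
$$

The constants depend only on $p$ and $\Lambda$, so the bound is uniform over the models, designs and true values that satisfy the assumptions. We have not computed them, and the range of $\alpha$ is empty for $n<\log2/c$. Example 15 shows that the right-hand side cannot be improved, up to the constant.

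Theorem 8 is not a normal approximation. Once $\log(1/\alpha)$ is much larger than $n^{1/3}$, the tails of $P_{\theta_0}$ and $Q_\pi$ typically differ from normal tails by unbounded factors. These factors cancel, because both laws are governed by $I$ near a single pair $(\theta_0,\pi_*)$, where $\pi_*$ is the most likely way of missing.

In practice the number of draws is finite. This does not weaken the bound.

**Corollary 9 (finite number of draws).** Suppose that Assumptions 2–5 hold. Let $\tau_{(j)}$ be the $j$th smallest value of $\tau$ among $S$ draws, and let $\alpha=j/(S+1)\in[e^{-cn},1/2]$. Then the inequality of Theorem 8 holds with $\tau_{(j)}$ in place of $q_\alpha(\hat\pi)$, the probability being taken over the data and the seeds.

About $1/\alpha$ draws are therefore enough for the coverage guarantee, and no simulation is nested in another. Coverage alone could also be achieved by a useless limit, so we next compare the SwiZs with its valid competitors.

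**Theorem 10 (near optimality).** Suppose that Assumptions 2–5 hold and that $\ell=\log(1/\alpha)$ satisfies $C\le\ell\le cn$. For $|\pi-\pi_0|\le c$, we have $\tau(\theta(\pi))-q_\alpha(\pi)\asymp\sqrt{\ell/n}$. Let $L$ be any statistic such that $\Pr_\theta\{\tau(\theta)<L\}\le\alpha$ for all $\theta\in\Theta$.

1. If $L$ is an $M$-Lipschitz function of $\hat\pi$, then for every $\pi$ with $|\pi-\pi_0|\le c$,
$$L(\pi)\le q_\alpha(\pi)+\frac{M+C\log\ell}{\sqrt{n\ell}}.$$
2. Suppose that the sample has density $\exp\{\theta\cdot X-nb(\theta)\}$ with respect to a fixed measure, and that $\Psi_n=X/n-a(\pi)$ for some function $a$. Then, with no further condition on $L$,
$$\Pr\nolimits_{\theta_0}\Big\{L>q_\alpha(\hat\pi)+\frac{C\log\ell}{\sqrt{n\ell}}\Big\}\le\frac1\ell .$$

For bounded $M$, a competitor can thus shorten the interval only by a fraction $O(\log\ell/\ell)$. In the first part this holds at each value of $\hat\pi$ near $\pi_0$. The argument follows the idea of Hoeffding [12], used in [20] for data-driven bounds. There the optimal procedure is defined through the rate function. The SwiZs comes close to it without knowing this function.

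## 5 Asymptotic properties

The following is immediate from Theorem 8 and Bonferroni's inequality.

**Corollary 11 (range of validity).** Suppose that Assumptions 2–5 hold with $p$ and $\Lambda$ fixed as $n\to\infty$. If $\alpha\le1/2$ and $\log(1/\alpha)=o(n)$, the ratio of the true to the nominal error probability tends to one. In particular, consider $N$ such problems, arbitrarily dependent on one another, each treated at level $\alpha_0/N$ with $\alpha_0\le1/2$ fixed. If $\log N=o(n)$, the expected number of misses tends to $\alpha_0$, and the probability of at least one miss is at most $\alpha_0+o(1)$.

By Example 15 the range $o(n)$ cannot be enlarged. The question of whether the SwiZs or the parametric bootstrap should be preferred is raised in [10]. At small levels the two can be separated. Recall that the iterated bootstrap of Beran [2] starts from the root $\tau(\hat\pi)-\tau(\theta)$ and replaces it, $k$ times, by its own bootstrap distribution function. The case $k=1$ is the basic bootstrap and $k=2$ is the double bootstrap.

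**Proposition 12 (bootstrap limits).** There are Gaussian models satisfying Assumptions 2–5, with the sample mean as estimator, in which the ratio of the true to the nominal error probability tends to infinity:

1. for the percentile bootstrap, the basic bootstrap, and the inversion of the bootstrap test based on $\tau(\hat\pi)$ with the nuisance parameter estimated, whenever $n^{1/2}\ll\log(1/\alpha)\ll n$;
2. for the $k$ times iterated bootstrap, with $k\ge1$ given and a suitable $\tau$, whenever $n^{k/(k+2)}\ll\log(1/\alpha)\ll n$.

These failures occur with infinitely many bootstrap samples. They concern the schemes named, and are not a lower bound for every simulation method.

## 6 Examples

The first two examples are of the kinds that the finite sample theory of [10] excludes. The third shows that Theorem 8 is sharp.

**Example 13 (logistic regression).** Let $x_i=\mathbf 1\{w_i\cdot\theta+u_i\ge0\}$ with $u_i$ logistic. Suppose that the fixed covariates are bounded and that the eigenvalues of $n^{-1}\sum w_iw_i^T$ are bounded away from zero. As in [10], take $\psi_i(x,\pi)=w_i(x-w_i\cdot\pi)$, which gives the inconsistent least squares estimator. Let $\Theta$ be compact and convex with $\theta_0$ in its interior, and let $\Pi$ be a large ball.

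The $f_i$ are bounded and $\omega_i(\zeta,r)\le C\mathbf 1\{|w_i\cdot\theta+u_i|\le Cr\}+Cr$, which gives Assumption 2. The function $K$ is an average of smooth Bernoulli cumulant functions. The mean $m$ is strongly monotone in $\theta$ and has a constant nonsingular derivative in $\pi$, and $V$ is bounded below. Hence Theorem 8 and both parts of Theorem 10 apply to each coefficient, whether or not the design lies on a lattice.

**Example 14 (Lomax distribution and sample quantiles).** Let $x_i=\theta_1(u_i^{-1/\theta_2}-1)$ with $u_i$ uniform, and take

$$\psi(x,\pi)=\big(\mathbf 1\{x\le\pi_1\}-\tfrac12,\ \mathbf 1\{x\le\pi_2\}-\tfrac34\big).$$

Let $\Theta$ and $\Pi$ be compact rectangles in $(0,\infty)^2$ with $\theta_0$ and $\pi_0$ in their interiors. Each indicator compares $u_i$ with a smooth function of $(\theta,\pi)$, and the two thresholds are distinct at $(\theta_0,\pi_0)$. This gives Assumptions 2 and 3, and $V>0$. The two quantiles are $\theta_1(2^{1/\theta_2}-1)$ and $\theta_1(4^{1/\theta_2}-1)$. Their ratio is $2^{1/\theta_2}+1$, so they determine $\theta$ smoothly, and Assumption 4 follows by compactness.

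**Example 15 (the bound is attained).** Let $x_i=\theta+u_i$ with $u_i$ standard normal in $\mathbb R^2$, and let $\psi=x-\pi$. Take $\Theta=\Pi=[-1,1]^2$, $\theta_0=0$ and $\tau=\theta_1+\theta_2^2$, and use exact minimizers. Let $Z$ and $Z'$ be $\sqrt n$ times the means of the observed and simulated seeds. If both have norm at most $\sqrt n/2$, then $\hat\theta=(Z-Z')/\sqrt n$. Each of these conditions fails with probability $e^{-n/8}$. Since $\Pr(|Z_2-Z_2'|\ge1\mid Z)>0.3$, we have for $|Z|\le\sqrt n/2$

$$
Q_{\hat\pi}(\tau\le0)\le0.7\,\bar\Phi(Z_1)+0.3\,\bar\Phi(Z_1+n^{-1/2})+e^{-n/8}.
$$

Let $\bar\Phi(z)=\alpha\in[e^{-cn},1/2]$ and $\varepsilon=(1+z)/\sqrt n$. If $Z_1\ge z-0.1/\sqrt n$, the right-hand side is at most

$$\alpha-\{0.2+O(\varepsilon)\}\varphi(z)/\sqrt n+e^{-n/8},$$

which is less than $\alpha$ when $c$ is small. The limit then misses. The error probability is therefore at least

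$$\bar\Phi(z-0.1/\sqrt n)-e^{-n/8}\ge\alpha\big\{1+c\sqrt{\log(1/\alpha)/n}\big\}.$$

## Appendix A. Technical results

Assumptions 2–4 are in force. They are symmetric in $\theta$ and $\pi$.

**Lemma 16 (the exponent).** There is $r_0=r_0(p,\Lambda)$ such that, for $|\theta-\theta_0|,|\pi-\pi_0|\le r_0$:

1. The infimum defining $I$ is attained at a point $t(\theta,\pi)$ with $|t|\le C|m|$.
2. $I$ has three continuous derivatives bounded by $C$, and it is uniformly strongly convex in each argument. Both $I$ and $\nabla I$ vanish where $m=0$. The Hessian at $(\theta_0,\pi_0)$ is that of $\frac12|V^{-1/2}(A\theta+B\pi)|^2$.
3. If $|\pi-\pi_0|\le c$, then $m(\cdot,\pi)$ has a unique zero $\theta(\pi)=\theta_0+O(|\pi-\pi_0|)$, and $I(\theta,\pi)\asymp|\theta-\theta(\pi)|^2$. Assumptions 2–4 hold at $(\theta(\pi),\pi)$ with $C$ in place of $\Lambda$. The same is true with $\theta$ and $\pi$ exchanged.

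*Proof.* We have $\nabla_tK(\theta,\pi,0)=m$ and $\nabla_t^2K(\theta_0,\pi_0,0)=V$. The implicit function theorem gives a $\mathcal C^2$ solution $t$ of $\nabla_tK=0$ with $|t|\le C|m|$, which is a minimum by convexity. Then $\nabla I=-\nabla_{(\theta,\pi)}K(\theta,\pi,t(\theta,\pi))$ is $\mathcal C^2$. Differentiating once more and using $K(\theta,\pi,0)=0$ gives the Hessian. Assumption 4 bounds $A^{-1}$ and $B^{-1}$ by $\Lambda$, whence the convexity for small $r_0$.

The implicit function theorem also gives $\theta(\pi)$, and $|m(\theta,\pi)-m(\theta',\pi)|\ge|\theta-\theta'|/(2\Lambda)$ on the ball of radius $r_0$. Outside this ball, Assumptions 2 and 4 give $|m(\theta,\pi)|\ge r_0/\Lambda-\Lambda|\pi-\pi_0|\ge c|\theta-\theta(\pi)|$. The other conditions follow by continuity. ∎

For the rest of this appendix we fix $\pi=\pi_0$, drop it from the notation, and take $\theta_0=0$. Let $n^{-1/2}\le\varepsilon\le c$ with $c$ small, so that $n$ is large. Put $\rho=\sqrt\varepsilon$, $U=\{|\theta|<\rho\}$ and $F=\sum f_i$.

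Let $\kappa_n=n^p\kappa(n\,\cdot)$, where $\kappa$ is a fixed smooth density supported in the unit ball. Define

$$
\tilde f_i=f_i*\kappa_n,\qquad \tilde F_G=\sum_{i\in G}\tilde f_i,\qquad J_i=\frac{D\tilde f_i}{n},\qquad J=\sum_iJ_i,\qquad \omega_i=\omega_i(\theta,1/n),
$$

and write $\tilde F$ for the sum over all indices. Since $\omega_i\le2H_i$, we have for every fixed integer $l\ge1$

$$
|\tilde f_i|\le H_i,\qquad|\tilde f_i-f_i|\le\omega_i,\qquad|J_i|\le C\omega_i,\qquad\mathbb E\big[\omega_i^le^{H_i/(2\Lambda)}\big]\le C_l/n. \tag{1}
$$

For $\theta\in U$, let $t=t(\theta)=O(|\theta|)$. Let $\bar{\mathbb P}$ be the product law obtained by tilting the law of each $u_i$ by $e^{t\cdot\tilde f_i(\theta)}$. For $\theta=0$ it is the original law. By (1), the normalizing constants $M_i=\mathbb Ee^{t\cdot\tilde f_i}$ equal $\mathbb Ee^{t\cdot f_i}+O(|t|/n)$, so

$$
M_i=1+O(|\theta|),\qquad\prod_iM_i=e^{-nI(\theta)}\{1+O(|\theta|)\}. \tag{2}
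$$

Also by (1), $W_G=\sum_{i\in G}\omega_i$ satisfies $\mathbb Ee^{cW_G}\le(1+C/n)^n\le C$, and likewise under $\bar{\mathbb P}$.

**Lemma 17 (increments).** For $G\subset\{1,\dots,n\}$, let

$$
D_G(\theta,r)=\sup_{|\theta'-\theta|\le r}\Big|\sum_{i\in G}\big\{f_i(\theta')-f_i(\theta)-\mathbb E[f_i(\theta')-f_i(\theta)]\big\}\Big|.
$$

Given $\eta>0$, if $\rho$ is small enough, then $\bar{\mathbb P}\{D_G(\theta,r)>\eta nr\}\le C_\eta e^{-c_\eta nr}$ for all $\theta\in U$ and $r>0$.

*Proof.* Let $Y_i$ be real functions of $u_i$ with $|Y_i|\le2H_i$ and $\mathbb E[|Y_i|e^{H_i/\Lambda}]\le\Lambda r$. For $|\lambda|,|t|\le1/(8\Lambda)$,

$$
\bar{\mathbb E}e^{\lambda Y_i}\le1+\lambda\bar{\mathbb E}Y_i+\lambda^2\bar{\mathbb E}[Y_i^2e^{|\lambda Y_i|}]\le\exp\{\lambda\mathbb EY_i+C|\lambda||t|r+C\lambda^2r\}.
$$

Fix $\sigma\in(0,1)$. If $\rho$ is small compared with $\sigma$, Chernoff's bound shows that $|\sum_G(Y_i-\mathbb EY_i)|\le\sigma nr$, except with probability at most $2e^{-c_\sigma nr}$.

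Take a $\sigma r$-net $\{\theta_j\}$ of $\Theta\cap\{|\theta'-\theta|\le r\}$ with at most $(3/\sigma)^p$ points. Apply the bound to the coordinates of $f_i(\theta_j)-f_i(\theta)$, and to $\omega_i(\theta_j,\sigma r)$, whose mean is at most $\Lambda\sigma r$. Outside the exceptional events, $D_G\le(\sqrt p+1+2\Lambda)\sigma nr$. It remains to choose $\sigma$. ∎

The next lemma is a local limit theorem against a kernel of bounded width. Put

$$\gamma(\theta)=\varphi_p(0)\,n^{-p/2}(\det V)^{-1/2}e^{-nI(\theta)}.$$

**Lemma 18 (local limit).** There are a partition $G_1,G_2,G_3$ of $\{1,\dots,n\}$ and a probability density $k$ on $\mathbb R^p$, with $k(x)\le C(1+|x|)^{-2p-2}\mathbf 1\{|x|\le1/\rho\}$, such that for $\theta\in U$ and $y\in\mathbb R^p$:

1. for $b=1,2,3$ and every Borel function $h\ge0$,
$$\bar{\mathbb E}\,h(\tilde F_{G_b}(\theta)+y)\le Cn^{-p/2}\sup_x(1+|x|)^{p+1}h(x);$$
2. if $G$ omits at most $p$ indices,
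$$\mathbb E\,k(\tilde F_G(\theta)+y)=\gamma(\theta)\big\{1+O\big((\varepsilon+|\theta|)(1+|y|)e^{|t||y|}\big)\big\}.$$

*Proof.* Assign the indices to three groups uniformly at random. The matrix $\sum_{G_b}\operatorname{Var}f_i(0)$ has mean $nV/3$, and its entries have standard deviations $O(\sqrt n)$. Hence for some partition the three matrices have eigenvalues at least $n/(4\Lambda)$.

Under $\bar{\mathbb P}$, the vector $\tilde f_i(\theta)$ has bounded third moments and covariance $\operatorname{Var}f_i(0)+O(|\theta|+1/n)$. Moreover $\bar{\mathbb E}\tilde F(\theta)=n\nabla_tK+O(1)=O(1)$, by (1). Let $G$ be one of the sets in the statement. For $|\xi|$ at most a constant $\xi_0$, the characteristic function of $\tilde F_G$ under $\bar{\mathbb P}$ is

$$
\exp\big\{\mathrm i\xi\cdot\bar{\mathbb E}\tilde F_G-\tfrac12\xi^T\,\overline{\operatorname{Var}}(\tilde F_G)\,\xi+O(n|\xi|^3)\big\},
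$$

and its modulus is at most $e^{-cn|\xi|^2}$.

Let $k_0$ be a Schwartz probability density that is positive on the closed unit ball and whose Fourier transform is supported in $|\xi|\le\xi_0$. The normalized square of the Fourier transform of a narrow, even, nonnegative bump function will do. Fourier inversion gives $\bar{\mathbb E}k_0(\tilde F_G+y)\le Cn^{-p/2}$. Hence $\tilde F_G$ falls in any given unit ball with probability at most $Cn^{-p/2}$. Summing over a cover by unit balls proves the first claim, for all these sets $G$.

Suppose now that $G$ omits at most $p$ indices. On $|\xi|\le\xi_0$, the integrand in the inversion formula differs from $e^{-n\xi^TV\xi/2}$ by at most

$$Ce^{-cn|\xi|^2}\big\{(1+|y|)|\xi|+(1+n|\theta|)|\xi|^2+n|\xi|^3\big\}.$$

Therefore

$$
\bar{\mathbb E}k_0(\tilde F_G+y)=\varphi_p(0)n^{-p/2}(\det V)^{-1/2}\big\{1+O\big(|\theta|+(1+|y|)/\sqrt n\big)\big\}.
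$$

Let $k$ be $k_0$ restricted to $|x|\le1/\rho$ and renormalized. On this ball $|t\cdot x|\le C$, so for all $x$

$$|k(x)e^{-t\cdot x}-k_0(x)|\le C(|\theta|+\rho^2)(1+|x|)^{-p-1}.$$

Finally,

$$
\mathbb Ek(\tilde F_G+y)=e^{t\cdot y}\Big(\prod_{i\in G}M_i\Big)\,\bar{\mathbb E}\big[k(\tilde F_G+y)e^{-t\cdot(\tilde F_G+y)}\big].
$$

The second claim follows from the last three displays, the first claim and (2). ∎

The last lemma uses the classical divergence structure of Jacobians.

**Lemma 19 (mean determinant).** For every $w\in\mathcal C^1$ with compact support in $U$,

$$
\Big|\int w\,(\mathbb E\det J-\det\mathbb EJ)\,d\theta\Big|\le\frac Cn\int|\nabla w|\,d\theta .
$$

*Proof.* Put $e_0=\mathbb E\tilde F/n$ and $e_i=(\tilde f_i-\mathbb E\tilde f_i)/n$. With superscripts for coordinates,

$$
\det J\,d\theta=\sum_{i_1,\dots,i_p=0}^nde^1_{i_1}\wedge\dots\wedge de^p_{i_p}.
$$

The term with all indices zero is $\det\mathbb EJ\,d\theta$. A term in which some nonzero index appears exactly once has mean zero, by independence.

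Any other term has $l\ge1$ distinct nonzero indices, each appearing at least twice. Write it as $\pm de_i^a\wedge\Xi$ with $i\ne0$. The form $\Xi$ is closed, so

$$\int w\,de_i^a\wedge\Xi=-\int e_i^a\,dw\wedge\Xi.$$

Each of the $l$ indices, including $i$, still appears in $\Xi$. We have $|e_i|\le C(1+H_i)/n$, $|De_0|\le C$, and $|De_j|\le C(\omega_j+1/n)$ for $j\neq0$. By independence and (1), $\mathbb E[|e_i||\Xi|]\le Cn^{-1-l}$. There are at most $Cn^l$ such terms. ∎

## Appendix B. Finite sample

### Proof of Theorem 7

By symmetry it is enough to prove the first part. By Lemma 16 we may take $(\theta(\pi),\pi)$ as the base point. This changes the constant factor of $\nu_\pi$ by $1+O(|\pi-\pi_0|)$. It also changes the ball on which $\nu_\pi$ lives, which affects a mass $O(e^{-cn})$. So we use the notation of Appendix A and write $Q$ and $\nu$. Changing the sign of one coordinate of all the $f_i$ if necessary, we assume $\det A>0$. Then $\nu(d\theta)=n^p\gamma(\theta)\det A\,d\theta$. As $n\varepsilon\ge\sqrt n$, powers of $n$ can be absorbed in $e^{-cn\varepsilon}$.

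*Step 1: a random signed measure of mass one.* For a small constant $\eta$, let $\Omega$ be the event that

$$|F(\theta)-nm(\theta)|\le\eta n\max(\rho,|\theta|)\quad\text{for all }\theta\in\Theta.$$

Apply Bernstein's inequality to $F(0)$, and Lemma 17 at $\theta=0$ with radii $2^j\rho$. This gives $\Pr(\Omega^c)\le Ce^{-cn\varepsilon}$.

On $\Omega$, if $|\theta|\ge\rho/2$, then $|F(\theta)|\ge n\rho/(4\Lambda)>|F(0)|+\Lambda$. Hence $|\hat\theta|<\rho/2$. Also on $\Omega$, for $|\theta|=\rho$ and $|y|\le1/\rho$,

$$
|\tilde F(\theta)-y-nA\theta|\le2\eta n\rho+Cn\rho^2+C+1/\rho<n|A\theta|.
$$

By homotopy, the Brouwer degree $\deg(\tilde F,U,y)$ equals one. We use the formula

$$\int_Uk(\tilde F)\det D\tilde F\,d\theta=\int k(y)\deg(\tilde F,U,y)\,dy,$$

which holds for maps that are $\mathcal C^1$ on $\bar U$ ([6]). It shows that the signed measure

$$\mu(d\theta)=n^pk(\tilde F(\theta))\det J(\theta)\,d\theta\quad\text{on }U$$

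has total mass one on $\Omega$. Since $|\det J|\le C(\sum\omega_i)^p$, we have $\mathbb E[|\mu|(U)^2]\le Cn^{2p}$. By the Cauchy–Schwarz inequality, $\mathbb E[(1+|\mu|(U))\mathbf 1_{\Omega^c}]\le Ce^{-cn\varepsilon}$.

*Step 2: the mean of $\mu$.* Expand $\det J$ by multilinearity into terms in which row $a$ comes from $J_{i_a}$. For a given term, let $T=\{i_1,\dots,i_p\}$. Condition on the seeds in $T$ and apply part 2 of Lemma 18 with $y=\tilde F_T$. By (1), replacing $k(\tilde F)$ with $\gamma$ in this term changes its mean by at most $C\gamma(\varepsilon+|\theta|)n^{-|T|}$. There are at most $Cn^l$ terms with $|T|=l$, so

$$\mathbb E[k(\tilde F)\det J]=\gamma\,\{\mathbb E\det J+O(\varepsilon+|\theta|)\}.$$

Now $\det\mathbb EJ=\det A+O(|\theta|+1/n)$ and $|\nabla\gamma|\le Cn|\theta|\gamma$. Let $w\ge0$ be smooth with compact support in $U$. Lemma 19, applied to $w\gamma$, gives

$$
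\Big|\mathbb E\int w\,d\mu-\int w\,d\nu\Big|\le C\int\Big\{(\varepsilon+|\theta|)w+\frac{|\nabla w|}n\Big\}d\nu. \tag{3}
$$

*Step 3: $\mu$ is concentrated within $O(1/n)$ of $\hat\theta$.* We claim that, for $\theta\in U$ and $R\ge0$,

$$
\mathbb E\big[k(\tilde F(\theta))\,|\det J(\theta)|\,\mathbf 1\{\hat\theta\in U,\ n|\hat\theta-\theta|\ge R\}\big]\le C\gamma(\theta)\beta(R), \tag{4}
$$

where $\beta(R)=e^{-cR}+(1+R)^{-p-1}\mathbf 1\{R\le C/\rho\}$.

Since $|t\cdot x|\le C$ on the support of $k$, by (2) we may replace $\mathbb E$ with $Ce^{-nI(\theta)}\bar{\mathbb E}$. We also use $|\det J|\le C\sum_{a=1}^3W_{G_a}^p$. For $R\le4\Lambda^2$, drop the indicator and integrate first over a group other than $G_a$, using part 1 of Lemma 18. This gives (4).

Let $R>4\Lambda^2$, and suppose that $\hat\theta\in U$ and $R\le n|\hat\theta-\theta|<2R$. Then $n|m(\hat\theta)-m(\theta)|\ge R/(2\Lambda)$. Since $\hat\theta$ is an approximate zero, $|F(\hat\theta)-F(\theta)|\le2|F(\theta)|+\Lambda$. Therefore

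$$
\frac R{4\Lambda}\le2|\tilde F(\theta)|+\sum_{b=1}^3\big\{2W_{G_b}+D_{G_b}(\theta,2R/n)\big\},
$$

and one of the following two cases occurs.

- $|\tilde F(\theta)|\ge R/(44\Lambda)$. Integrate over a group other than $G_a$, with $h(x)=k(x)\mathbf 1\{|x|\ge R/(44\Lambda)\}$. The contribution to the tilted mean is at most $Cn^{-p/2}(1+R)^{-p-1}\mathbf 1\{R\le C/\rho\}$.
- $\max(W_{G_b},D_{G_b})\ge R/(44\Lambda)$ for some $b$. This event depends on the group $G_b$ only. Its tilted probability is at most $Ce^{-cR}$, by Lemma 17 and the exponential moment of $W_{G_b}$. Integrate $k(\tilde F)$ over a group different from both $G_a$ and $G_b$, then use the Cauchy–Schwarz inequality. The contribution is at most $Cn^{-p/2}e^{-cR}$.

Summing these bounds over $R,2R,4R,\dots$ proves (4).

*Step 4: conclusion.* Intersecting $E$ with $\{|\theta|<\rho/2\}$ changes $Q(E)$ and $\nu(E)$ by $O(e^{-cn\varepsilon})$, and increases $\nu(\partial_nE)$ by at most that order. So assume that $E$ is a nonempty subset of this ball. Let $w=\mathbf 1_E*\kappa_n$ and $d(\theta)=\operatorname{dist}(\theta,\partial E)$. On $\Omega$,

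$$\mathbf 1_E(\hat\theta)-\int w\,d\mu=\int\{\mathbf 1_E(\hat\theta)-w(\theta)\}\,\mu(d\theta).$$

The integrand is bounded by one and vanishes if $d(\theta)>\max(1/n,|\hat\theta-\theta|)$. By Step 1 and (4),

$$
\Big|Q(E)-\mathbb E\int w\,d\mu\Big|\le C\int_U\beta(nd(\theta))\,d\nu+Ce^{-cn\varepsilon}.
$$

Let $\theta'$ be within $1/n$ of a boundary point nearest to $\theta$. With $R=nd(\theta)$, we have $n|\theta-\theta'|\le R+1$, and so $\gamma(\theta)\le\gamma(\theta')e^{C\rho(R+1)}$. For small $\rho$, $\beta(R)e^{C\rho(R+1)}\le C(2+R)^{-p-1}$. Averaging over $\theta'$ gives

$$
\beta(nd(\theta))\gamma(\theta)\le Cn^p\int_{\partial_nE}\frac{\gamma(\theta')\,d\theta'}{(1+n|\theta-\theta'|)^{p+1}} .
$$

Integrating in $\theta$, we get $\int_U\beta(nd)\,d\nu\le C\nu(\partial_nE)$. Both $|w-\mathbf 1_E|$ and $|\nabla w|/n$ are at most $C\mathbf 1_{\partial_nE}$, so (3) completes the proof. ∎

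### Proof of Theorem 8

Let $\bar\Phi(z)=\alpha$, $s=z/\sqrt n$ and $\varepsilon=(1+z)/\sqrt n$. Then $\varepsilon\asymp\sqrt{\log(1/\alpha)/n}$, and it is as small as we wish by the choice of $c$. Since $n\varepsilon^2=(1+z)^2$ and $\alpha\ge\varphi(1+z)$,

$$e^{-cn\varepsilon}\le e^{-cn\varepsilon^{7/4}}=O(\varepsilon\alpha).$$

Put $\mathcal P(\pi)=Q_\pi\{\tau\le\tau(\theta_0)\}$. The limit misses exactly when $\mathcal P(\hat\pi)<\alpha$. We show that this event has probability $\alpha\{1+O(\varepsilon)\}$. The argument is the same whether each of these two inequalities is strict or weak.

*Step 1: coordinates.* Use the coordinates $OV^{-1/2}A(\theta-\theta_0)$ and $-OV^{-1/2}B(\pi-\pi_0)$. Choose the orthogonal matrix $O$ so that the first row of $OV^{-1/2}A$ is $a\nabla\tau(\theta_0)^T$ with $a>0$. Then replace the first coordinate of $\theta$ by $a\{\tau(\theta)-\tau(\theta_0)\}$. On a ball of radius $c$, this change of variables and its inverse have three bounded derivatives. We keep the names $\theta$ and $\pi$.

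Locally, the set $\{\tau\le\tau(\theta_0)\}$ is now $\{\theta_1\le0\}$. The Hessian of $I$ at the origin is that of $\frac12|\pi-\theta|^2$. Both saddlepoint measures have density $\varphi_p(0)n^{p/2}e^{-nI}\{1+O(|\theta|)\}$.

*Step 2: expansion at the most likely miss.* Let $\mathbf e$ be the first basis vector. The map $\pi\mapsto-\nabla_\theta I(0,\pi)$ has the identity as its derivative at zero. So for small $\lambda\ge0$ it takes the value $\lambda\mathbf e$ at a point $\lambda\mathbf e+O(\lambda^2)$, where $I=\lambda^2/2+O(\lambda^3)$. By continuity there are $\lambda=s\{1+O(s)\}$ and $\pi_*=O(s)$ such that

$$
I(0,\pi_*)=s^2/2,\qquad\nabla_\theta I(0,\pi_*)=-\lambda\mathbf e,\qquad\nabla_\pi I(0,\pi_*)=s\{\mathbf e+O(s)\}.
$$

Define $h$ and $v$ as $\sqrt n\,\theta$ and $\sqrt n(\pi-\pi_*)$, except for their first coordinates, which are

$$h_1=\sqrt n\,(\lambda/s)\,\theta_1,\qquad v_1=\sqrt n\,s^{-1}\nabla_\pi I(0,\pi_*)\cdot(\pi-\pi_*).$$

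These modifications are linear and within $O(s)$ of the identity. If $s=0$, take $\pi_*=0$ and omit them. For a vector or scalar $y$, let

$$\Delta(y)=\min\{\varepsilon(1+|y|)^3,\ \sqrt\varepsilon\,(1+|y|)^2\}.$$

Taylor's formula at $(0,\pi_*)$ gives, for $|h|,|v|\le2\sqrt{n\varepsilon}$,

$$
\begin{aligned}
nI(\theta,\pi)&=\tfrac12z^2+z(v_1-h_1)+\tfrac12|v-h|^2+O\Big(\Big(s+\frac{|h|+|v|}{\sqrt n}\Big)(|h|^2+|v|^2)\Big)\\
&=\tfrac12|z\mathbf e+v-h|^2+O(\Delta(h)+\Delta(v)).
\end{aligned}
$$

In this region $\chi\le C\min\{\sqrt\varepsilon,\Delta(h)+\Delta(v)\}$. The densities of $\nu_\pi$ in $h$ and of $\nu^0$ in $v$ are therefore

$$
\varphi_p(z\mathbf e+v-h)\,e^{O(\Delta(h)+\Delta(v))}\qquad\text{and}\qquad\varphi_p(z\mathbf e+v)\,e^{O(\Delta(v))}. \tag{5}
$$

We shall use that $\Delta\ge\varepsilon$, that $\Delta(y+y')\le8\{\Delta(y)+\Delta(y')\}$, and that a standard normal vector $Z$ satisfies

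$$\mathbb E[\Delta(Z)e^{C\Delta(Z)}]=O(\varepsilon). \tag{6}$$

*Step 3: half-spaces.* Let $\mathcal W=\{|v|\le\sqrt n\,\varepsilon^{7/8}\}$, and let $\hat v$ be the coordinate of $\hat\pi$. By Theorem 7 and part 3 of Lemma 16, $\Pr(\hat v\notin\mathcal W)=O(\varepsilon\alpha)$. For the same reason, when $v\in\mathcal W$ we may discard the complement of $\{|h|\le\sqrt{n\varepsilon}\}$, and its boundary layer, at a cost $O(\varepsilon\alpha)$.

Apply Theorem 7 to $E=\{h_1\le0\}$. Its boundary layer lies in $\{|h_1|\le C/\sqrt n\}$. Consider the line in direction $\mathbf e$ through a boundary point, and let $\chi_0\in[n^{-1/2},C\sqrt\varepsilon]$ be the value of $\chi$ at that point. For $|h_1|\le1$ we have $\chi\asymp\chi_0$, and the derivative of $nI$ in $h_1$ is $O(\sqrt n\chi_0)$. So the density varies by a bounded factor on $|h_1|\le1/(\sqrt n\chi_0)$. On this line, the mass of the layer is thus at most $C\chi_0$ times the mass of $-1/(\sqrt n\chi_0)\le h_1<0$. Integrating over the lines shows that the boundary term of Theorem 7 is bounded by a multiple of its first term. That term is absorbed in the exponential factor in (5).

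Now let $h$ be normal with mean $z\mathbf e+v$ and identity covariance, conditioned on $h_1\le0$. The overshoot of a standard normal variable above $y$ is stochastically smaller than $|Z_1|+\max(-y,0)$. As $z\ge0$, we can couple $h$ with $Z$ so that $|h|\le|v|+|Z|$. Using (6) for the upper bound and Jensen's inequality for the lower bound, we get $\mathbb Ee^{\pm C\Delta(h)}=e^{O(\Delta(v))}$. The unconditioned normal law gives mass $O(e^{-cn\varepsilon})$ to the discarded region. Hence

$$
\mathcal P(\pi)=\bar\Phi(z+v_1)\,e^{O(\Delta(v))}+O(\varepsilon\alpha),\qquad v\in\mathcal W. \tag{7}
$$

The same argument with the second density in (5) gives

$$\Pr(\hat v_1>0)=\alpha\{1+O(\varepsilon)\}. \tag{8}$$

*Step 4: the two events nearly coincide.* Suppose that $v\in\mathcal W$ and that exactly one of $\mathcal P(\pi)<\alpha$ and $v_1>0$ holds. By (7),

$$|\log\bar\Phi(z+v_1)-\log\bar\Phi(z)|\le C\Delta(v).$$

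The normal hazard rate is at least $c(1+z)$ on $[(z-1)/2,\infty)$. So the left-hand side is at least $c(1+z)\min(|v_1|,1+z)$. On $\mathcal W$ we have $\Delta(v)\le4\varepsilon^{1/4}(1+z)^2$, which forces $|v_1|\le1+z$. Then

$$\Delta(v_1)\le8\varepsilon+4\sqrt\varepsilon\,(1+z)|v_1|. \tag{9}$$

Write $v=(v_1,v_\perp)$, with $\Delta(v_\perp)=\varepsilon$ if $p=1$. Bound $\Delta(v)$ by $8\{\Delta(v_1)+\Delta(v_\perp)\}$ and absorb the last term of (9). We obtain

$$(1+z)|v_1|\le C\Delta(v_\perp).$$

Since $(1+z)/\sqrt n=\varepsilon\le\Delta$, the same inequality, with a larger constant, holds on the $C/\sqrt n$-neighbourhood of the set of such $v$. On this neighbourhood (9) still holds, so $\Delta(v)\le C\Delta(v_\perp)$, and also $\varphi(z+v_1)\le\varphi(z)e^{C\Delta(v_\perp)}$. By Theorem 7, (5) and (6), the set has probability at most

$$
C\,\frac{\varphi(z)}{1+z}\,\mathbb E\big[\Delta(Z_\perp)e^{C\Delta(Z_\perp)}\big]+O(\varepsilon\alpha)=O(\varepsilon\alpha).
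$$

Together with (8), this proves the theorem. ∎

### Proof of Corollary 9

Let $G(a)=\Pr\{\mathcal P(\hat\pi)<a\}$, and let $c_1$ be the constant $c$ of Theorem 8. For all $a\in(0,1)$,

$$|G(a)-a|\le Ca\sqrt{\log(e/a)/n}+Ce^{-c_1n}.$$

For $a\le1/2$ this follows from Theorem 8 and the monotonicity of $G$. For $a>1/2$ it follows in the same way from the result for $-\tau$, with strict and weak inequalities exchanged.

The limit $\tau_{(j)}$ misses when fewer than $j$ draws satisfy $\tau\le\tau(\theta_0)$. Given the data, this has probability $\Pr\{Y>\mathcal P(\hat\pi)\mid\hat\pi\}$, where $Y$ is an independent $\operatorname{Beta}(j,S+1-j)$ variable. So the error probability is $\mathbb EG(Y)$, and $\mathbb EY=\alpha$. The function $a\sqrt{\log(e/a)}$ is concave on $(0,1]$. Jensen's inequality gives the claim for $\alpha\ge e^{-c_1n/2}$. ∎

### Proof of Theorem 10

Put $\delta=(n\ell)^{-1/2}$. We use Theorem 7 with $\varepsilon$ equal to a small constant. We then take $c$ so small that its last term is $O(\alpha^2)$, and that $C\chi\le1/4$ on the small balls considered below. Fix $\pi$ with $|\pi-\pi_0|\le c$.

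Suppose that $|\theta-\theta(\pi)|\le C\sqrt{\ell/n}$. Moving either argument by at most $2\delta$ changes $nI$ by $O(1)$. The boundary layer of a ball of radius $\delta$ has relative volume $O(\sqrt{\ell/n})$, which is small. Hence

$$
\min\big[Q_\pi\{|\hat\theta-\theta|\le\delta\},\ P_\theta\{|\hat\pi-\pi|\le\delta\}\big]\ge c\,\ell^{-p/2}e^{-nI(\theta,\pi)}-C\alpha^2. \tag{10}
$$

Take $\theta$ at a small multiple of $\sqrt{\ell/n}$ from $\theta(\pi)$ in the direction $-\nabla\tau$, so that $nI\le\ell/2$. For large $\ell$ the bound (10) exceeds $\alpha$. Therefore $q_\alpha(\pi)\le\tau(\theta(\pi))-c\sqrt{\ell/n}$.

Next let $E=\{\theta:|\theta-\theta_0|\le r_0,\ nI(\theta,\pi)\le\ell+p\log\ell\}$. Part 3 of Lemma 16 gives $\nu_\pi(nI>y)\le Cy^{p/2}e^{-y}$ for $y\ge1$. By Theorem 7,

$$Q_\pi(E^c)\le C\ell^{-p/2}\alpha+C\alpha^2<\alpha.$$

Since $Q_\pi\{\tau\le q_\alpha(\pi)\}\ge\alpha$, there is $\theta'\in E$ with $\tau(\theta')\le q_\alpha(\pi)$. As $|\theta'-\theta(\pi)|\le C\sqrt{\ell/n}$, the first assertion follows.

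Move $\theta'$ towards $\theta(\pi)$ by the fraction $(2p+2)\log\ell/\ell$ of their distance. By convexity of $I(\cdot,\pi)$, the new point $\theta''$ satisfies

$$
nI(\theta'',\pi)\le\ell-(p+2)\log\ell,\qquad\tau(\theta'')\le q_\alpha(\pi)+C\delta\log\ell. \tag{11}
$$

*Part 1.* By (10) and (11), $P_{\theta''}\{|\hat\pi-\pi|\le\delta\}>\alpha$. Since $L$ is valid at $\theta''$, some $\pi'$ in this ball has $L(\pi')\le\tau(\theta'')$. Hence $L(\pi)\le\tau(\theta'')+M\delta$, as required.

*Part 2.* Here $K=b(\theta+t)-b(\theta)-t\cdot a(\pi)$, so $I(\theta,\pi)$ equals $b(\theta)-\theta\cdot a(\pi)$ plus a function of $\pi$. The derivative of $a$ is invertible near $\pi_0$. So when $\hat\pi$ is near $\pi_0$, the set $a(\Pi)$ contains a ball of radius $c$ around $a(\hat\pi)$. Since $\hat\pi$ is an approximate zero, this implies $|X-na(\hat\pi)|\le\Lambda$. Consequently

$$
\log\frac{d\Pr_{\theta_0}}{d\Pr_{\theta''}}=nI(\theta'',\hat\pi)-nI(\theta_0,\hat\pi)+O(1)\le nI(\theta'',\hat\pi)+C .
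$$

By Theorem 7, $|\hat\pi-\pi_0|\le\sqrt{\ell/n}$ except with probability at most $Ce^{-c\ell}$. Divide this ball into at most $C\ell^p$ cells of diameter at most $\delta$. In each cell choose a point $\pi$ at which $q_\alpha$ is within $\delta$ of its infimum over the cell, and let $\theta''$ be as in (11).

If $\hat\pi$ is in the cell and $L>q_\alpha(\hat\pi)+C'\delta\log\ell$ with $C'$ large, then $L>\tau(\theta'')$. This event has probability at most $\alpha$ under $\theta''$. On it the likelihood ratio is at most $C\ell^{-p-2}/\alpha$. Summing over the cells gives a total probability at most $C\ell^{-2}+Ce^{-c\ell}\le1/\ell$. ∎

## Appendix C. Asymptotics

### Proof of Proposition 12

In both models the seeds are standard normal, $\psi=x-\pi$ and $\theta_0=0$. Assumptions 2–5 hold on a cube centred at zero. The bootstrap is computed from the sample mean $\bar x$, without truncation. Let $\bar\Phi(z)=\alpha$ and $s=z/\sqrt n\to0$. We use the inequality

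$$\log\bar\Phi(y)-\log\bar\Phi(z)\ge(z^2-y^2)/2,\qquad 0\le y\le z.$$

*Part 1.* Let $x_i=(\theta_1+e^{\theta_2}u_{i1},\ \theta_2+u_{i2})$ and $\tau=\theta_1$. The three limits all equal $\bar x_1-se^{\bar x_2}$. The error probability is $\mathbb E\bar\Phi(ze^{Z/\sqrt n})$ with $Z$ standard normal. Restricting to $Z\le-zs$ bounds it below by $\bar\Phi(zs)\bar\Phi(ze^{-s^2})$. As $zs\to\infty$, the logarithm of the ratio is at least

$$-\{\tfrac12+o(1)\}z^2s^2+\tfrac12z^2(1-e^{-2s^2})=\{\tfrac12+o(1)\}z^4/n\to\infty.$$

*Part 2.* Let $x_i=\theta+u_i$ in dimension one. Take $\log\tau'=\eta b$, where $b$ is smooth with compact support, $(-1)^kb^{(k)}(0)>0$, and $\eta>0$ is small. Write the initial root as $r_0(\theta,d)=\tau(\theta+d)-\tau(\theta)$, with $d=\bar x-\theta$.

If $r_j(\theta,\cdot)$ is an increasing bijection for each $\theta$, its bootstrap distribution function, evaluated at the root, is $\Phi(\sqrt n\,r_{j+1}(\theta,d))$, where

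$$r_j\big(\theta+d,\ r_{j+1}(\theta,d)\big)=r_j(\theta,d).$$

By implicit differentiation and induction, for $j\le k$ the functions $r_j$ are smooth, with $\partial_dr_j=1+O(\eta)$ and $\partial_\theta r_j=O(\eta)$ on $\mathbb R^2$. So the recursion is well defined. The $k$th limit misses exactly when $r_k(0,\bar x)>s$.

Taylor's formula gives $r_1=d-\eta b'(\theta)d^2+O(d^3)$. If $r_j=d+a_j(\theta)d^{j+1}+O(d^{j+2})$ with $j\ge1$, the recursion gives $r_{j+1}=d-a_j'(\theta)d^{j+2}+O(d^{j+3})$. Hence

$$r_k(0,d)=d+ad^{k+1}+O(d^{k+2}),\qquad a=(-1)^k\eta\,b^{(k)}(0)>0.$$

The error probability is $\bar\Phi(\sqrt n\,d_s)$, where $d_s=s-\{a+o(1)\}s^{k+1}$. The logarithm of the ratio is at least $\{a+o(1)\}ns^{k+2}$. This tends to infinity when $z^2\gg n^{k/(k+2)}$. ∎
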